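# Amplification of rounding errors in robust coalitional games on time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the outcome of distributed payoff allocation and distributed bargaining can move when the time-varying coalitional values of an $N$-agent game are rounded to multiples of $\delta$. We treat the versions of these algorithms that use relaxed projections. On any sequence of networks, with self-weights bounded below in the case of over-projections, the proposals move by at most $(C\sqrt N)^N\delta$ at all times, where $C$ depends only on the algorithm parameters and on that lower bound. A bound of order $\sqrt\delta$ holds if some payoff satisfies every core constraint with a margin. Our main result is that both exponents are attained, even by convex games whose cores have totally unimodular descriptions and whose robust core is unchanged by the rounding. For worst-case periodic sequences of normalized games with margin $1/(4N^2)$, rounding errors are amplified by the factor $\min\{\delta^{-1/2},N^{N/2}\}^{1+o(1)}$, as $N\to\infty$ with $\delta$ superpolynomially small.

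## I. INTRODUCTION

Agents who cooperate must agree on how to share what they earn. In a transferable utility coalitional game, the agreements that no group wants to abandon form the core. If the coalitional values are uncertain, a stable agreement has to lie in the core of every possible realization, that is, in the robust core.

Allocation rules for fluctuating coalitional values are studied by Bauso and Timmer in [2]. In [3], Nedić and Bauso give a bargaining protocol that alternates neighbor averaging and projections. Raja and Grammatico [1] extend this protocol to other operators, add a payoff allocation algorithm, and prove that both reach the robust core. Their analysis needs finitely many value functions, a requirement which they justify by the rounding of monetary values. However, the robust core usually contains many payoffs, and the selected one depends on the entire history of the negotiation. Convergence therefore leaves open whether rounding the values changes who gets what.

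Related stability questions have been studied in other settings. For a fixed polyhedron, the effect of a perturbation is governed by Hoffman's constant [4]. This constant can be of order $N^{(1/2+o(1))N}$ for $0/1$ constraints, by a theorem of Alon and Vu [5], but it is polynomial for totally unimodular ones. For a single point pushed by a moving convex set, Moreau [6] gives a square-root estimate. For polyhedra with fixed normals, the dependence is Lipschitz uniformly in time [7]–[9]. The explicit estimate in [8] pays, once per dimension, for the smallest nonzero angle between a normal and a span of other normals. For coalitional constraints, this gives $N^{O(N^2)}$. The authors in [10], [11] prove that successive projections onto finitely many affine subspaces remain bounded, and [12]–[14] contain extensions and related bounds on path length. To our knowledge, these works do not determine the order of the amplification for coalitional constraints, or whether well-conditioned constraints keep it polynomial.

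*Motivational example*: Consider the prosumers in [1], who negotiate the division of a known cost saving while their estimates of the savings of sub-coalitions fluctuate. Run the negotiation twice, once with exact estimates and once with estimates rounded to the currency unit $\delta$. Suppose that the robust core is the same in both cases. One might expect the two final bills to differ by a few units. We show that, for $N=30$ and sufficiently small $\delta$, some sequences of coalitional values make one bill change by more than $700{,}000$ units.

*Contribution*: We analyze both algorithms of [1], implemented with relaxed projections.

- We bound the error by $(C\sqrt N)^N\delta$, uniformly in time. No connectivity is required, and the robust core may be empty. Over-projections require a lower bound on the self-weights. Under a margin condition, we also adapt Moreau's square-root estimate to networks (Section III).
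- We construct periodic sequences of convex games for which rounding preserves the robust core, yet moves the final payoff by $N^{(1/2-o(1))N}\delta$ when $\delta$ is small. The construction uses only coalitions of consecutive agents, so no ill-conditioned matrix is involved (Section IV).
- We control the length of this construction. For normalized games with margin $1/(4N^2)$, this determines the exponent of the worst-case amplification for all superpolynomially small $\delta$ (Section IV).

*Notation*: We write $[r]:=\{1,\dots,r\}$ and $x(S):=\sum_{j\in S}x_j$. An *interval* is a nonempty set of consecutive integers. The indicator vector of $S$ is $\mathbf 1_S$, the all-ones vector is $\mathbf 1$, and $e_j:=\mathbf 1_{\{j\}}$. The norm $\|\cdot\|$ is Euclidean, $\mathrm{proj}_Y$ is the projection onto a closed convex set $Y$, and $P_F$ is the projection onto a linear subspace $F$.

## II. BACKGROUND ON ROBUST COALITIONAL GAMES

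We first recall the relevant sets and then write the two algorithms in a common form.

**Definition 1 (Game, bounding set, core).** A game on $\mathcal I=[N]$ is a function $v:2^{\mathcal I}\to\mathbb R$ with $v(\varnothing)=0$. It is convex if $v(S\cup U)+v(S\cap U)\ge v(S)+v(U)$ for all $S,U$. The bounding set of agent $i$ and the core are
$$\mathcal X_i(v):=\{x\in\mathbb R^N\mid x(\mathcal I)=v(\mathcal I),\ x(S)\ge v(S)\ \forall S\ni i\},\qquad \mathcal C(v):=\bigcap_{i}\mathcal X_i(v).\quad\square$$

**Definition 2 (Robust core [1]).** A robust game is a finite family $\mathcal V$ of games with a common value $v(\mathcal I)$. Its robust core is $\bigcap_{v\in\mathcal V}\mathcal C(v)$. The robust core of a periodic sequence of games is that of the family of its terms. □

**Definition 3 (Rounding).** The $\delta$-rounding of $v$ keeps $v(\mathcal I)$ and replaces each other value by a nearest multiple of $\delta$. □

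**Definition 4 (Margin).** A family of games has margin $\rho>0$ at $x^\circ$ if every $v$ in the family satisfies $x^\circ(\mathcal I)=v(\mathcal I)$ and $x^\circ(S)\ge v(S)+\rho$ for all $S\ne\varnothing,\mathcal I$. □

At step $k$, agent $i$ holds a proposal $x_i^k\in\mathbb R^N$ and a game $v_i^k$. Given a nonnegative row-stochastic matrix $W^k=[w_{ij}^k]$, it computes
$$x_i^{k+1}=(1-\alpha)x_i^k+\alpha T_i^k\Big(\sum_j w_{ij}^kx_j^k\Big),\qquad T_i^k:=(1-\lambda)\mathrm{Id}+\lambda\,\mathrm{proj}_{\mathcal Y_i(v_i^k)}.\tag{1}$$
The two algorithms are:

- *payoff allocation*, where $\mathcal Y_i=\mathcal C$, $\alpha\in(0,1)$ and $\lambda\in(0,2]$;
- *bargaining*, where $\mathcal Y_i=\mathcal X_i$, $\alpha=1$ and $\lambda\in(0,2)$.

The choice $\lambda=2$ is the over-projection. Iteration (1) covers every operator simulated in [1], as well as the protocol in [3]. We compare two runs of (1) and mark the second by a tilde.

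**Assumption 1 (Perturbed run).** The runs share their parameters, matrices and initial proposals. The sets $\mathcal Y_i(v_i^k)$ and $\mathcal Y_i(\tilde v_i^k)$ are nonempty. For some $\delta>0$, we have $|v_i^k(S)-\tilde v_i^k(S)|\le\delta$ for all $i,k,S$. □

**Assumption 2 (Self-weights).** If $\lambda=2$, then $w_{ii}^k\ge\gamma>0$ for all $i,k$. □

We set $\epsilon:=\frac\alpha2\min\{\lambda,2-\lambda\}$ if $\lambda<2$, and $\epsilon:=\min\{1-\alpha,\alpha\gamma\}$ if $\lambda=2$. In both cases, $\epsilon\in(0,1/2]$.

## III. UNIFORM ERROR BOUNDS

### A. Lipschitz and square-root bounds

A new error enters (1) at every step. The following two results bound the total effect independently of the number of steps.

**Theorem 1 (Lipschitz bound).** Let Assumptions 1 and 2 hold. Then, for all $i$ and $k$,
$$\|x_i^k-\tilde x_i^k\|\le(24\sqrt N/\epsilon)^N\,\delta.\quad\square$$

**Theorem 2 (Square-root bound).** Let Assumption 1 hold, and let the games of both runs have margin $\rho$ at a common point $x^\circ$. Put $R:=\max_j\|x_j^0-x^\circ\|$. Then, for all $i$ and $k$,
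$$\|x_i^k-\tilde x_i^k\|\le R\sqrt{2\delta/\rho}.\quad\square$$

### B. Error analysis

To prove Theorem 1, we use a maximum of quadratic functions indexed by subspaces, a type of Lyapunov function taken from the theory of polyhedral hysteresis [8]. We weight each subspace by a volume, so that the losses in successive dimensions telescope.

Let $\mathcal F$ be the finite family of subspaces spanned by indicator vectors, including $\{0\}$. Call a pair $(G,b)$ *admissible* if $b\in G$ and $G$ has a basis $\{\mathbf 1_S\}_{S\in J}$ with $|b(S)|\le\delta$ for all $S\in J$. The first lemma expresses the standard piecewise affinity of polyhedral projections.

**Lemma 1.** Let $v,\tilde v$ differ by at most $\delta$, with $\mathcal Y_i(v)$ and $\mathcal Y_i(\tilde v)$ nonempty. Then $\mathrm{proj}_{\mathcal Y_i(v)}(x)-\mathrm{proj}_{\mathcal Y_i(\tilde v)}(\tilde x)$ is a convex combination of vectors $(\mathrm{Id}-P_G)(x-\tilde x)+b$ with $(G,b)$ admissible. □

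*Proof.* For $t\in[0,1]$, let $(x_t,v_t):=(1-t)(\tilde x,\tilde v)+t(x,v)$. The set $\mathcal Y_i(v_t)$ is nonempty by convexity. Let $\pi(t)$ be the projection of $x_t$ onto it, and regard the equation for $\mathcal I$ as two inequalities.

For a set $J$ of constraints with independent normals, let $\pi_J(t)$ be the projection of $x_t$ onto the affine set where these constraints are tight. Both $\pi_J(t)$ and its multipliers are affine in $t$. Hence, the values of $t$ for which $\pi_J(t)$ is feasible with nonnegative multipliers form a closed, possibly empty, segment. On this segment, $\pi=\pi_J$.

By the optimality conditions and Carathéodory's theorem, these finitely many segments cover $[0,1]$. The slope of $\pi_J$ is $(\mathrm{Id}-P_G)(x-\tilde x)+b$, where $G$ is the span of the normals in $J$ and $b\in G$ solves $b(S)=v(S)-\tilde v(S)$ on $J$. Integrating the slope over $[0,1]$ proves the claim. ∎

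For $F\in\mathcal F$, let $\mathrm{vol}(F)$ be the least volume of a parallelepiped spanned by a basis of $F$ made of indicator vectors, with $\mathrm{vol}(\{0\}):=1$. Its square is a positive integer, being a Gram determinant. Therefore,
$$\mu(F):=\frac{(3\sqrt N)^{\dim F}}{\mathrm{vol}(F)}\le(3\sqrt N)^N.$$

**Lemma 2.** Let $F\in\mathcal F$ and $H=F+\mathrm{span}\{\mathbf 1_S\}_{S\in J}$. Then $\mu(H)\ge\mu(F)$. Moreover, if $\|P_Fz\|\le m$ and $|z(S)|\le\sqrt N\,m$ for all $S\in J$, then $\|P_Hz\|\le m\,\mu(H)/\mu(F)$. □

*Proof.* By induction, it suffices to add one vector $\mathbf 1_S\notin F$. Write $\mathbf 1_S=P_F\mathbf 1_S+hf$, where $\|f\|=1$ and $0<h\le\sqrt N$. Since $\mathrm{vol}(H)\le h\,\mathrm{vol}(F)$, we have $\mu(H)/\mu(F)\ge3\sqrt N/h>1$. Furthermore,
$$h|\langle f,z\rangle|\le|z(S)|+\sqrt N\|P_Fz\|\le2\sqrt N\,m.$$
Thus $\|P_Hz\|\le m+2\sqrt N\,m/h\le3\sqrt N\,m/h$. ∎

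*Proof (Theorem 1).* Put $\kappa:=8/\epsilon$. Let $L_{\{0\}}:=0$, and let $L_F:=\delta\kappa^{\dim F}\mu(F)$ for the other $F\in\mathcal F$. The function
$$V(z):=\max_{F\in\mathcal F}\big(\|z-P_Fz\|^2+L_F^2\big)$$
is convex, with $V(z)\ge\|z\|^2$ and $V(0)\le(24\sqrt N/\epsilon)^{2N}\delta^2$. Fix $i,k$ and write $z_j:=x_j^k-\tilde x_j^k$. It suffices to prove that $V(x_i^{k+1}-\tilde x_i^{k+1})\le\max_jV(z_j)$.

Let $p_j:=\alpha w_{ij}^k$ for $j\ne i$, let $p_i:=1-\alpha+\alpha w_{ii}^k$, and put $c_j:=p_j-\alpha\lambda w_{ij}^k$. Then
$$\sum_jp_j=1,\qquad|c_j|\le p_j,\qquad\sum_j|c_j|\le1-\epsilon.\tag{2}$$
Indeed, the last sum is at most $1-\alpha+\alpha|1-\lambda|$, and for $\lambda=2$ it equals $1-2\min\{1-\alpha,\alpha w_{ii}^k\}$.

By Lemma 1, $x_i^{k+1}-\tilde x_i^{k+1}$ is a convex combination of vectors $z$ satisfying
$$z-P_Gz=\sum_jp_j(z_j-P_Gz_j),\qquad P_Gz=\sum_jc_jP_Gz_j+\alpha\lambda b\tag{3}$$
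for an admissible pair $(G,b)$. We show that each such $z$ satisfies $V(z)\le\sum_jp_jV(z_j)$. Let $F$ attain the maximum in $V(z)$.

If $G\subseteq F$, then $z-P_Fz=\sum_jp_j(z_j-P_Fz_j)$, and convexity gives the claim.

Otherwise, $H:=F+G$ has larger dimension than $F$, so $L_H\ge\kappa L_F$. Comparing the term of $F$ in $V(z)$ with those of $\{0\}$ and $H$ gives
$$\|P_Fz\|\le L_F,\qquad\|P_Hz\|^2\ge L_H^2-L_F^2\ge L_H^2/4.$$
Let $m:=\max\{\|P_Fz\|,\|P_Gz\|\}$. Applying Lemma 2 once from $F$ and once from $G$, we obtain
$$m\ge\tfrac12\delta\kappa^{\dim H}\max\{\mu(F),\mu(G)\}>0.$$
Lemma 2, applied from $\{0\}$, also gives $\|b\|\le\delta\mu(G)$. Hence $L_F$ and $\|b\|$ are both at most $2m/\kappa=\epsilon m/4$. In particular, $m=\|P_Gz\|$. By (2), (3) and the Cauchy–Schwarz inequality,
$$(1-\epsilon/2)^2m^2\le\Big\|\sum_jc_jP_Gz_j\Big\|^2\le(1-\epsilon)\sum_jp_j\|P_Gz_j\|^2.$$
It follows that $\sum_jp_j\|P_Gz_j\|^2\ge(1+\epsilon^2/4)m^2\ge m^2+L_F^2$. Using the first identity in (3), we conclude that
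$$V(z)\le\|z\|^2+L_F^2=\|z-P_Gz\|^2+m^2+L_F^2\le\sum_jp_j\|z_j\|^2\le\sum_jp_jV(z_j).\quad∎$$

Next, we adapt Moreau's argument [6].

*Proof (Theorem 2).* Fix $i,k$ and drop these indices. Let $\pi$ and $\tilde\pi$ be the projections of two points $x$ and $\tilde x$ onto $\mathcal Y(v)$ and $\mathcal Y(\tilde v)$, respectively. By optimality,
$$n:=\pi-x=t_0\mathbf 1+\sum_St_S\mathbf 1_S,$$
where $t_S\ge0$ and the sum runs over the tight constraints of nonempty proper coalitions. Put $t:=\sum_St_S$, and define $\tilde n,\tilde t$ likewise. Then $\langle n,\pi-x^\circ\rangle\le-\rho t$ and $\langle n,\pi-\tilde\pi\rangle\le\delta t$, and symmetrically for $\tilde n$. Expanding squares and using $\lambda(2-\lambda)\ge0$, we get
$$\|Tx-x^\circ\|^2\le\|x-x^\circ\|^2-2\lambda\rho t,\qquad\|Tx-\tilde T\tilde x\|^2\le\|x-\tilde x\|^2+2\lambda\delta(t+\tilde t).$$
Hence the convex function
$$\Psi(x,\tilde x):=\|x-\tilde x\|^2+\frac\delta\rho\big(\|x-x^\circ\|^2+\|\tilde x-x^\circ\|^2\big)$$
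does not increase under $(T,\tilde T)$. The remaining operations in (1) are convex combinations. Therefore $\max_i\Psi(x_i^k,\tilde x_i^k)$ never exceeds its initial value $2\delta R^2/\rho$. ∎

### C. Discussion

Theorem 1 applies even if rounding empties the robust core. Since bounding sets are never empty, a rounded bargaining run always stays within the stated distance of the exact run. The proof uses only the integrality and the length of the normals. For polyhedra in $\mathbb R^N$ with integer normals of length at most $D$, it gives the constant $(24D/\epsilon)^N$.

In view of [5], one might attribute the factor $N^{N/2}$ to nearly singular systems of coalitions. The next section shows that it also arises without them.

## IV. WORST-CASE AMPLIFICATION

### A. Lower bound and matching exponents

We now work in a setting where all agents observe the same average.

**Assumption 3.** All agents start from $\mathbf 1/N$ and use the same game $v^k$ at step $k$. For bargaining, $W^k=\mathbf 1\mathbf 1^\top/N$. For payoff allocation, the matrices are arbitrary. □

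**Theorem 3 (Amplification).** Fix either algorithm and its parameters, and let Assumption 3 hold. There is $c_0=c_0(\alpha,\lambda)>0$ with the following property. Let $1\le d\le N-2$ and $0<\delta\le c_0/(N^{10}d!)$. Then there is a periodic sequence $(v^k)$, with $\delta$-roundings $(\tilde v^k)$, such that:

1. all games in both sequences are nonnegative and convex, have grand coalition value $1$, and have cores described by constraints on intervals;
2. the two sequences have the same robust core, and their games have margin $1/(4N^2)$ at a common point;
3. the two runs converge to consensus on payoffs $x^\infty$ and $\tilde x^\infty$ in this robust core.

Moreover, with $\ell:=1+\ln(d+1)$,
$$\|x^\infty-\tilde x^\infty\|_\infty\ge\frac{\sqrt{d!}}{3N(22\ell)^d}\,\delta.\quad\square\tag{4}$$

To combine the three theorems, let $\Gamma(N,\delta)$ be the supremum of $\limsup_k\max_i\|x_i^k-\tilde x_i^k\|/\delta$ under Assumption 3. The supremum is over the periodic sequences of nonnegative games with $v(\mathcal I)=1$ that, together with their $\delta$-roundings, have margin $1/(4N^2)$ at some point.

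**Corollary 1 (Amplification law).** Fix either algorithm and its parameters. If $N\to\infty$ and $\ln(1/\delta)/\ln N\to\infty$, then
$$\Gamma(N,\delta)=\min\{\delta^{-1/2},\,N^{N/2}\}^{1+o(1)}.\quad\square$$

### B. Amplification analysis

We first identify elementary operations that can be performed on the difference of the two runs. We then compose them so that the difference grows, and finally turn the composition into a sequence of games.

Under Assumption 3, the average computed by each agent equals the mean proposal $y^k$. For payoff allocation, this holds because the proposals remain equal. For a nonempty proper coalition $S$, put
$$a_S:=\mathbf 1_S-\frac{|S|}N\mathbf 1,\qquad\|a_S\|^2=\frac{|S|(N-|S|)}N\ge\frac12.$$
Let $\omega_S:=\alpha\lambda$ for payoff allocation and $\omega_S:=\lambda|S|/N$ for bargaining. Then $\omega_S\in[\eta,2-\eta]$, where $\eta:=\min\{\alpha\lambda,2-\alpha\lambda\}/N$.

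For $\theta\in[0,1]$, let $v_{S,\theta}$ take the value $1$ on $\mathcal I$, the value $\theta$ on the other coalitions containing $S$, and $0$ elsewhere. This game is a nonnegative combination of two unanimity games, hence it is convex. Its core is $\{x\ge0\mid x(\mathcal I)=1,\ x(S)\ge\theta\}$.

**Lemma 3 (One step).** Let $v^k=v_{S,\theta}$, $y^k\ge0$ and $y^k(\mathcal I)=1$. If the gap $g:=\max\{\theta-y^k(S),0\}$ is at most $\min_{i\notin S}y_i^k$, then $y^{k+1}=y^k+\omega_S\,g\,a_S/\|a_S\|^2$. □

*Proof.* The point $y^k+g\,a_S/\|a_S\|^2$ is the projection of $y^k$ onto $\{x\mid x(\mathcal I)=1,\ x(S)\ge\theta\}$. It takes $g/(N-|S|)$ from each agent outside $S$, so it is nonnegative and belongs to the core. It is therefore also the projection onto the core, and onto $\mathcal X_i$ for each $i\in S$. If $i\notin S$, then $y^k(U)\ge y^k(S)+y_i^k\ge\theta$ for all $U\supseteq S\cup\{i\}$, so $y^k\in\mathcal X_i$. Averaging (1) over the agents gives the formula. ∎

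The difference of the two means lies in $E:=\{z\mid z(\mathcal I)=0\}$. For $r\le N-2$, let $E_r\subseteq E$ consist of the vectors that are constant on $\{r+1,\dots,N\}$. This subspace is spanned by $a_{\{1\}},\dots,a_{\{r\}}$. We use three nonexpansive maps of $E$.

- For an interval $S\subseteq[N-2]$ and $b\in\{-1,0,1\}$, the *move* $(S,b)$ is $z\mapsto z+(b-z(S))\,a_S/\|a_S\|^2$.
- The *damped move* $(S,b)$ multiplies this displacement by $\omega_S$.
- The *reset* $\Pi_r:=\mathrm{Id}-P_{E_r}$ projects onto $\{z\in E\mid z_1=\dots=z_r=0\}$.

A *word* is a finite sequence of moves and resets. We also use
$$s_r:=e_r-\frac{\mathbf 1_{\{r+1,\dots,N\}}}{N-r},\qquad q_r:=\frac1{\|a_{[r]}\|^2\|s_r\|^2}=\frac N{r(N-r+1)}\in\Big[\frac1r,1\Big].$$
The vector $s_r$ spans the orthogonal complement of $E_{r-1}$ in $E_r$, and $s_r([r])=1$.

Moves with $b=0$ cannot increase the norm of an error. The key lemma shows that they can nevertheless spread the error $s_r$ over $[r]$ so efficiently that its *sum* grows by almost $\sqrt r$, up to the factor $(N-r)/N$. Let $A_j:=\{r-j+1,\dots,r\}$. A *sweep* of $[r]$ consists of the moves $(A_r,0),(A_{r-1},0),\dots,(A_1,0)$, in this order.

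**Lemma 4 (Spreading).** Let $2\le r\le d$, and let $Z_n$ be the sum over $[r]$ of the vector obtained from $s_r$ by $n$ sweeps. Then, for some $n\le2\ell^2$,
$$|Z_n|\ge\frac{N-r}N\cdot\frac{\sqrt r}{2\ell}.\quad\square$$

*Proof.* We first compute one sweep of a vector $z\in E$. Put $m_j:=z(A_j)/j$ and $m_{r+1}:=0$. The move $(S,0)$ subtracts the current mean over $S$ from each coordinate in $S$, and shares the removed total equally among the other coordinates. Hence, just before the move on $A_l$, the sum over $A_l$ is $l(m_l-m_{l+1})$. That move makes this sum zero. For $j>l$, it changes the sum over $A_j$ by
$$-\,l(m_l-m_{l+1})\frac{N-j}{N-l}.$$

Let $t_j:=j/(N-j)$ and $h_j:=z(A_j)/(N-j)=t_jm_j$. Since $1-t_{l-1}/t_l=q_l$, summation by parts shows that the sweep replaces $h_j$ by
$$-\sum_{l<j}t_l(m_l-m_{l+1})=h_j-\sum_{l\le j}q_lh_l.\tag{5}$$

Now start from $s_r$, and let $h^{(n)}$ be the vector $h$ after $n$ sweeps. Then $h_j^{(0)}=1/(N-j)$. By nonexpansiveness, the vectors $h^{(n)}$ are bounded and $|Z_n|\le\|a_{[r]}\|\|s_r\|\le\sqrt r$. Define
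$$\tau:=\frac{\ell-1}{\ell+1},\qquad\nu:=\frac\tau{1+\tau}=\frac12-\frac1{2\ell},\qquad\phi:=(1+\tau)\sum_{n\ge0}(-\tau)^nh^{(n)}.$$
By (5), we have $\phi_j-\nu\sum_{l\le j}q_l\phi_l=h_j^{(0)}$. Thus $(1-\nu q_1)\phi_1\ge1/N$. Since $h_j^{(0)}$ increases with $j$, subtracting consecutive equations gives $(1-\nu q_j)\phi_j\ge\phi_{j-1}$. Using $q_l\ge1/l$ and $\ln r\le\ell$, we obtain
$$N\phi_r\ge\prod_{l\le r}(1-\nu q_l)^{-1}\ge\exp\Big(\nu\sum_{l\le r}\frac1l\Big)\ge r^\nu\ge0.6\sqrt r.\tag{6}$$

On the other hand, $(1+\tau)/(1-\tau)=\ell$ and $\tau\le e^{-2/\ell}$. Splitting the series at $n=2\ell^2$ yields
$$(N-r)\phi_r\le\ell\Big(\max_{n\le2\ell^2}|Z_n|+e^{-4\ell}\sqrt r\Big).$$
Finally, $e^{-4\ell}\le\frac1{10\ell(d+1)}\le\frac{N-r}{10\ell N}$. Combining these estimates with (6) proves the claim. ∎

In the variables $m_j$, the map (5) is the identity minus a weighted version of the Cesàro operator [15]. We now alternate spreading with an operation that collects the sum of the errors on the next agent.

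**Lemma 5 (Growth).** There is a word of length at most $8\ell^2d!$ that carries $0$ to a vector $u_d\in E_d$ with $|u_d([d])|\ge\sqrt{d!}/(22\ell)^d$. □

*Proof.* We construct words $\mathsf w_r$ that act as $z\mapsto\Pi_rz+u_r$ with $u_r\in E_r$, and we write $M_r:=u_r([r])$. Let $\mathsf w_1$ be the move $(\{1\},1)$, so that $M_1=1$. For $r\ge2$, the word $\mathsf w_r$ has four stages:

1. apply $\Pi_r$;
2. repeat $r$ times the word $\mathsf w_{r-1}$ followed by the move $([r],0)$;
3. apply $\Pi_{r-1}$;
4. sweep $[r]$ the number of times given by Lemma 4.

Every displacement lies in $E_r$ and depends only on the first $r$ coordinates, which stage 1 sets to zero. Hence $\mathsf w_r$ has the required form.

To estimate $M_r$, start from $0$ and let $\xi s_r$ be the component of the state along $s_r$. The word $\mathsf w_{r-1}$ turns the state into $\xi s_r+u_{r-1}$. Its sum over $[r]$ is $\xi+M'$, where
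$$M':=u_{r-1}([r])=\frac{N-r}{N-r+1}M_{r-1}.\tag{7}$$
The move $([r],0)$ then replaces $\xi$ by $\xi-q_r(\xi+M')$. After stage 3, the state is therefore $\xi s_r$ with
$$\xi=-\big(1-(1-q_r)^r\big)M',\qquad|\xi|\ge(1-1/e)\frac{|M_{r-1}|}2\ge\frac{|M_{r-1}|}4.$$
Sweeps are linear, so Lemma 4 gives
$$|M_r|\ge\frac{N-r}N\cdot\frac{\sqrt r}{8\ell}\,|M_{r-1}|.$$
The bound on $M_d$ follows from $8e<22$ and
$$\prod_{r\le d}\Big(1-\frac rN\Big)\ge\frac{d!}{(d+1)^d}\ge e^{-d}.$$

The lengths satisfy $|\mathsf w_r|\le r|\mathsf w_{r-1}|+4\ell^2r$. Dividing by $r!$ and summing gives $|\mathsf w_d|/d!\le1+4(e-1)\ell^2\le8\ell^2$. ∎

The algorithms perform damped moves only. These can imitate any word at a small cost. From here on, implied constants depend only on $\alpha$ and $\lambda$.

**Lemma 6 (Simulation).** Let a word of length $n$ carry $0$ to $u$, and let $\vartheta\in(0,1)$. Then some sequence of $O(nN^3\ln^2(nN/\vartheta))$ damped moves carries $0$ to within distance $\vartheta$ of $u$. □

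*Proof.* A move changes $\|z\|^2$ by $(b^2-z(S)^2)/\|a_S\|^2\le2$. Thus $\|z\|\le\sqrt{2n}$ along any word of length $n$ started at $0$. All maps are nonexpansive, so the errors caused by replacing individual operations at most add up. Put $\Lambda:=\ln(nN/\vartheta)$.

We first replace $\Pi_r$ by repetitions of the cycle $(\{1\},0),\dots,(\{r\},0)$, which preserves $\Pi_rz$. On the first $r$ coordinates, the move $(\{j\},0)$ fixes $e_l$ for $l\ne j$. It maps $e_j$ to a vector of $1$-norm $(r-1)/(N-1)\le1-1/N$. Hence one cycle multiplies $\sum_{j\le r}|z_j|$ by at most $1-1/N$. Since $\|z-\Pi_rz\|\le\sqrt2\sum_{j\le r}|z_j|$, using $O(N\Lambda)$ cycles per reset gives a total error of at most $\vartheta/2$. The new word consists of $O(nN^2\Lambda)$ moves.

Next, $p$ copies of a damped move reproduce the corresponding move up to $(1-\eta)^p$ times its displacement. Taking $p=O(N\Lambda)$ gives a further total error of at most $\vartheta/2$. ∎

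It remains to produce these moves by rounding, and to make the error survive until agreement. Define $\mathrm{osc}(z):=\max_{j<N}|z_j-z_{N-1}|$.

**Lemma 7 (Realization).** Let $K\ge1$ damped moves $(S_k,b_k)$, $0\le k<K$, generate $z^0=0,z^1,\dots,z^K$. If $\delta\le\eta^2/(175N^2K)$, then some periodic sequence of games satisfies assertions 1–3 of Theorem 3 and
$$\|x^\infty-\tilde x^\infty\|_\infty\ge\frac\delta6\,\mathrm{osc}(z^K).\quad\square$$

*Proof.* Put $\sigma:=\eta/(25N^2)$, so that $\delta\le7\delta K/\eta\le\sigma$.

*Step 1: total displacement.* Let $\zeta_k:=z^k(S_k)$ and $a_k:=a_{S_k}$. We have $|z^{k+1}(S_k)|\le(1-\eta)|\zeta_k|+2$, so convexity of the square gives
$$\|z^{k+1}\|^2-\|z^k\|^2=\frac{z^{k+1}(S_k)^2-\zeta_k^2}{\|a_k\|^2}\le\frac{4/\eta-\eta\zeta_k^2}{\|a_k\|^2}.$$
Summing over $k$ yields $\sum_k\zeta_k^2/\|a_k\|^2\le8K/\eta^2$. By the Cauchy–Schwarz inequality,
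$$\sum_{k<K}\frac{|\zeta_k|}{\|a_k\|}\le\frac{\sqrt8\,K}\eta.\tag{8}$$

*Step 2: the first $K$ games.* Recursively, let $\tilde\theta_k$ be the least multiple of $\delta$ that is at least $\max\{y^k(S_k),\tilde y^k(S_k)\}+\delta/3$. Put $\theta_k:=\tilde\theta_k+b_k\delta/3$. The $\delta$-rounding of $v^k:=v_{S_k,\theta_k}$ is then $\tilde v^k=v_{S_k,\tilde\theta_k}$. We claim that, for $k\le K$,
$$y^k-\tilde y^k=\frac\delta3z^k,\qquad\|y^k-\mathbf 1/N\|\le\sigma,\qquad\|\tilde y^k-\mathbf 1/N\|\le\sigma.\tag{9}$$

Suppose that (9) holds up to some $k<K$. Then
$$0\le\theta_k,\tilde\theta_k\le|S_k|(1/N+3\sigma)\le1.\tag{10}$$
The numbers $\theta_k-y^k(S_k)$ and $\tilde\theta_k-\tilde y^k(S_k)$ are nonnegative and at most $2N\sigma\le1/N-\sigma$. Lemma 3 thus applies to both runs. Subtracting the two updates gives the identity in (9) for $k+1$.

Both gaps are also at most $\delta(|\zeta_k|+5)/3$. By (8), the total distance traveled so far by either mean is at most
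$$\frac{2\delta}3\Big(\frac{\sqrt8\,K}\eta+5\sqrt2\,K\Big)\le\frac{7\delta K}\eta\le\sigma.$$
This completes the induction.

*Step 3: completing the period.* Choose multiples of $\delta$
$$f\in\Big[\frac1N+3\sigma,\ \frac1N+4\sigma\Big],\qquad\theta^*\in\Big[1-\frac3{4N},\ 1-\frac3{4N}+\sigma\Big].$$
Let $v^K:=v_{[N-1],\theta^*}$. Let $v^{K+1}(U):=f\,|U\setminus\{N\}|$ for $U\ne\mathcal I$, and $v^{K+1}(\mathcal I):=1$. The latter game is convex because $(N-1)f\le1$, and its core is described by constraints on singletons and on $\mathcal I$. Rounding changes neither game. We extend the sequence with period $K+2$, and assertion 1 follows.

By (10), the first $K$ games of both sequences are pointwise at most $v^{K+1}$. Hence both robust cores equal
$$\{x\mid x(\mathcal I)=1,\ x_j\ge f\ \forall j<N,\ 0\le x_N\le1-\theta^*\}.\tag{11}$$
Take $x_N^\circ:=\frac1{2N}$ and $x_j^\circ:=\frac1N+\frac1{2N(N-1)}$ for $j<N$. Each inequality in (11) has slack at least $1/(4N^2)$ at $x^\circ$. This gives the margin for $v^K$ and $v^{K+1}$, and hence for all the games. Assertion 2 follows.

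*Step 4: the limits.* Consider either run. At step $K$, the gap $g$ lies in $[\frac1{5N},\frac1{3N}]$. By Lemma 3, the amount $\omega_{[N-1]}g$ passes from agent $N$ to the others in equal shares. Each receives at least $\eta/(5N^2)=5\sigma$, so all their coordinates become at least $f$.

As long as these coordinates are at least $f$ and the last one is nonnegative, only the game $v^K$ can move the mean. Each of its occurrences makes another equal transfer and multiplies the gap by $\max\{1-\omega_{[N-1]},0\}$. The total transfer is at most $2g<1/N-\sigma$, so these conditions persist.

The mean therefore converges to a point of (11). The individual proposals have the same limit. Indeed, they equal the mean for payoff allocation, while for bargaining $\|x_i^{k+1}-y^k\|$ is at most twice the distance from $y^k$ to (11). This proves assertion 3.

Equal transfers preserve the differences among the first $N-1$ coordinates. By (9),
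$$2\|x^\infty-\tilde x^\infty\|_\infty\ge\mathrm{osc}(x^\infty-\tilde x^\infty)=\frac\delta3\,\mathrm{osc}(z^K).\quad∎$$

We can now assemble the main result.

*Proof (Theorem 3).* Let $A:=\sqrt{d!}/(22\ell)^d$ and take $u_d$ from Lemma 5. Its mean over $[d]$ is $M_d/d$, and its coordinate $N-1$ is $-M_d/(N-d)$. Hence
$$\mathrm{osc}(u_d)\ge\frac{N|M_d|}{d(N-d)}\ge\frac{4A}N.\tag{12}$$
Apply Lemma 6 with $\vartheta:=(22\ell)^{-d}/N\le A/N$. We obtain $K=O(d!\,N^5\ln^4N)=O(N^6d!)$ damped moves with $\mathrm{osc}(z^K)\ge2A/N$. Since $\eta N$ is constant, Lemma 7 applies when $\delta\le c_0/(N^{10}d!)$ for a suitable $c_0$, and it gives (4). ∎

*Proof (Corollary 1).* Let $B:=\min\{\ln(1/\delta),N\ln N\}$, so that $\ln N=o(B)$. Theorem 2, with $R\le1$, gives $\Gamma\le\sqrt8\,N\delta^{-1/2}$. Theorem 1 gives $\Gamma\le(24\sqrt N/\epsilon)^N$. Here $\epsilon$ can be taken independent of $N$: under Assumption 3, payoff allocation does not depend on $W^k$, so we may take $\gamma=1$. Thus $\ln\Gamma\le(1/2+o(1))B$.

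Conversely, choose the largest $d$ allowed in Theorem 3. Either $d=N-2$, or $d!>c_0/(N^{11}\delta)$. In both cases, $\ln d!\ge(1-o(1))B$ and $d\to\infty$. Since $d\ln(22\ell)=o(\ln d!)$, inequality (4) yields $\ln\Gamma\ge(1/2-o(1))B$. ∎

### C. Discussion

Interval matrices are totally unimodular. Hence, perturbing the right-hand side of a nonsingular system of interval equations by $\delta$ changes each coordinate of its solution by at most $N\delta$. The much larger factor in Theorem 3 comes from the order in which the constraints are enforced.

The same observation applies to the boundedness theorem in [10], [11]. By Lemma 5 and the first part of the proof of Lemma 6, projections onto the affine sets $\{z\in E\mid z(S)=b\}$, with $S$ an interval and $b\in\{0,1\}$, can carry the origin to distance $N^{(1/2-o(1))N}$. The proof of Theorem 1 shows that this exponent is optimal, even if all coalitions are allowed.

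With uniform weights, our examples satisfy the convergence assumptions in [1], with the window length $Q$ there equal to the period. In that case, the limits are also unchanged if each agent initially claims the whole value, as in the simulations in [1], because the initial mean is still $\mathbf 1/N$.

The sequences are adversarial and have long periods. We make no claim that randomly sampled values produce comparable errors. Our results also concern relaxed projections, rather than every operator admitted in [1].

## V. ILLUSTRATIVE EXAMPLE

The constants in (4) make it informative only for very large $N$. A simpler word already gives exponential amplification for small groups.

Let $N\ge3$ and $d=N-2$. In the proof of Lemma 5, increase the number of repetitions in stage 2, so that $\xi$ approaches $-M'$. Replace stages 3 and 4 by $\mathsf w_{r-1}$ with all offsets $b$ negated. The resulting state is $\xi s_r-u_{r-1}$, whose sum over $[r]$ approaches $-2M'$. By (7), we can thus bring $|M_d|$ arbitrarily close to $2^{d-1}(N-d)/(N-1)$.

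The first inequality in (12) then gives a word with $\mathrm{osc}(u_d)>2^{N-3}/N$. We apply Lemma 6 with a small tolerance, followed by Lemma 7. For either algorithm and all sufficiently small $\delta$, we obtain games that satisfy assertions 1–3 of Theorem 3 and
$$\|x^\infty-\tilde x^\infty\|_\infty\ge\frac{2^N}{48N}\,\delta.\tag{13}$$

**TABLE I.** Lower bound (13) on the change in one agent's payoff, in units of $\delta$

| $N$ | 10 | 15 | 20 | 30 |
|---|---|---|---|---|
| Change | 2 | 45 | 1,092 | 745,654 |

## VI. CONCLUSION

We have quantified the effect of rounding on distributed payoff allocation and bargaining with relaxed projections. The errors remain bounded over time on arbitrary networks, provided that over-projections come with self-weights bounded below. For normalized games with margin $1/(4N^2)$ and superpolynomially small $\delta$, their worst-case amplification is $\min\{\delta^{-1/2},N^{N/2}\}^{1+o(1)}$. This worst case occurs for convex games with interval constraints, even when rounding leaves the robust core unchanged.
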